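\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Quadrature-Induced NP-Hardness in\\ Structure-Preserving Harvest Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the rule used to count the catch can make a convex harvesting problem NP-hard. The setting is a positivity-preserving scheme for diffusive Lotka--Volterra control in one space dimension, with no predators and a constant initial density. We assume that maximal fishing outpaces growth and that the horizon is long enough. The model parameters are fixed. The input consists of the grid and the tracking target.

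Without an effort penalty, the flux rule gives a convex quadratic program. For the old-state rule, the trapezoidal rule and every other weighting that gives the old state positive weight, approximating the minimum within $\tau^{1+\varepsilon}$ is NP-hard for every $\varepsilon>0$. Here $\tau$ is the time step. Hardness holds on arbitrarily fine grids and for targets arbitrarily close to a specific constant. The exponent is sharp, since the flux minimizer is accurate to $O(\tau)$. We also find the exact penalty threshold for such targets. Hardness persists for the penalty $\lambda=\ell\tau$ when $\ell$ is below an explicit constant $\ell_c$. When $\ell>\ell_c$ and $\tau$ is small, there is a single stationary control, and the problem can be solved to any precision in polynomial time.
\end{abstract}

{\small\textbf{Keywords:} optimal harvesting, Patankar scheme, harvest quadrature, singular control, hidden convexity, hardness of approximation.}

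\section{Introduction}
A fishery chooses an effort, but it is paid for a catch. When the population grows linearly and diffuses, the catch is a linear function of the density. A problem that combines quadratic tracking with the value of the catch is then convex in the density, although the effort enters the state equation bilinearly. A discretization may keep this convexity or lose it.

Take one population with growth rate $r$ and catchability $q$, and ignore diffusion for the moment. A Patankar step \cite{Burchard} of length $\tau$ with effort $u^n$ reads $(1+\tau qu^n)v^{n+1}=(1+\tau r)v^n$. The \emph{flux rule} and the \emph{old-state rule} record the catches
\[
\tau qu^nv^{n+1}=(1+\tau r)v^n-v^{n+1}
\qquad\text{and}\qquad
\tau qu^nv^n=\bigl((1+\tau r)v^n-v^{n+1}\bigr)\frac{v^n}{v^{n+1}}.
\]
Only the first is linear in the densities.

Autran \cite{Autran} compared these rules for the diffusive predator--prey system. He proved that their costs, gradients and Hessians differ by $O(\tau)$, and he gave two-step examples in which the old-state rule has a strict local minimum that is not global. In his experiments the old-state problem needed many more iterations, and its computed solution depended on the starting point. These findings leave open how serious the extra local minima are. A better optimizer or a change of variables might remove the difficulty.

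We prove that, unless $\mathrm P=\mathrm{NP}$, no efficient method removes it, even when predators are absent. Fix the model parameters subject to \eqref{eq:H} below, a constant initial density $a$, and a weight $\zeta\in[0,1)$ for the new state in the catch. Let the effort penalty be $\lambda=\ell\tau$, and set
\[
\ell_c\coloneqq2(1-\zeta)\eta q^2a,
\]
where $\eta$ is the price. If $0\le\ell<\ell_c$, then approximating the discrete minimum within $\tau^{1+\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Theorem~\ref{th:hard}). The hard targets are uniformly small perturbations of the constant target for which it is optimal to hold the stock at $a$ and fish at full effort near the end. Solving the flux problem already gives accuracy $O(\tau)$. The order of Autran's comparison is therefore the best order that a polynomial-time algorithm can guarantee. If $\ell>\ell_c$ and $\tau$ is small, the problems with targets near that constant have a single stationary control and are solvable in polynomial time (Theorem~\ref{th:easy}).

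The proof identifies the quadrature defect with the energy of a lattice model on the space--time grid. One part of this energy drives each control value to a bound. Diffusion supplies two further parts, both sums of squares. The first holds a row of neighboring control values together, so that it carries one bit across the domain. The second compares the bits of rows that end at the same or adjacent nodes. A perturbation of the target acts as an external field, and this is enough to encode a Boolean formula.

Writing a harvesting problem in terms of the stock is classical \cite{SpenceStarrett,Clark}. Spurious solutions caused by integration error are discussed in \cite{Harzer,Abhijeet}. Our reduction follows the tradition of hardness proofs for quadratic programs and spin systems \cite{Sahni,Barahona}. Here the scheme dictates all the interactions. Apart from the grid, only the field is at our disposal.

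\section{The discrete problem and its convex part}
\subsection{Scheme, objectives and input}
Fix positive rational numbers $\mu,r,q,\gamma,\eta,a,U,T$ and a rational $\zeta\in[0,1]$. Throughout the paper we assume
\begin{equation}\label{eq:H}
r<qU,\qquad T>\frac{\eta}{\gamma a}+\frac1{qU-r}.
\end{equation}
The prey parameters in the experiments of \cite{Autran} satisfy \eqref{eq:H} for every $a\ge1$.

Let $h=1/M$, $\tau=T/N$ and $t_n=n\tau$. On $\R^{M+1}$, let $\ip yz_h$ be the trapezoidal inner product, with weight $h$ at interior nodes and $h/2$ at the ends. The Neumann Laplacian is
\[
(L_hy)_j\coloneqq h^{-2}(y_{j-1}-2y_j+y_{j+1}),\qquad y_{-1}\coloneqq y_1,\quad y_{M+1}\coloneqq y_{M-1}.
\]
It is self-adjoint, and $|y|_{1,h}^2\coloneqq-\ip{L_hy}y_h=h^{-1}\sum_j(y_{j+1}-y_j)^2$. For arrays indexed by $0\le n<N$, put $\ip yz\coloneqq\tau\sum_n\ip{y^n}{z^n}_h$, with norm $\|\cdot\|$. For a trajectory $(v^n)_{n=0}^N$, write
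\[
v^-\coloneqq(v^n)_{n<N},\qquad v^+\coloneqq(v^{n+1})_{n<N},\qquad D_\tau v\coloneqq(v^+-v^-)/\tau.
\]
Products, quotients and inequalities of arrays are taken entrywise.

A control $u\in[0,U]^{N(M+1)}$ determines the state through
\begin{equation}\label{eq:scheme}
(I-\tau\mu L_h)v^{n+1}+\tau qu^nv^{n+1}=(1+\tau r)v^n,\qquad v^0=a\one.
\end{equation}
For a target array $v^d$ and a penalty $\lambda\ge0$, its cost is
\begin{equation}\label{eq:cost}
j(u)\coloneqq\frac\gamma2\|v^--v^d\|^2+\frac\lambda2\|u\|^2-\eta q\ip u{(1-\zeta)v^-+\zeta v^+}.
\end{equation}
For $\lambda>0$, the choices $\zeta=0$ and $\zeta=1$ are the problems $P_0$ and $P_1$ of \cite{Autran} with zero initial predator density, up to an additive constant. A control is \emph{stationary} if it satisfies the first-order variational inequality on the box.

An \emph{instance} consists of $M$, $N$, a rational $\lambda$ and a rational array $v^d$, listed entry by entry. Polynomial time refers to the bit length of this input. We write
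\[
v^d=v^d_*+e,\qquad v^d_*\coloneqq a-r\eta/\gamma.
\]
Constants $c,C>0$ depend only on the fixed parameters, and on $\ell$ once it is introduced. They never depend on the grid, the target or the control.

Dividing $v$ by $a$ and $u$ by $U$ replaces $(q,\gamma,\eta,\lambda)$ by $(qU,\gamma a^2,\eta a,\lambda U^2)$. This preserves \eqref{eq:H} and multiplies $\lambda$ and $\ell_c$ by the same factor. Outside Section~\ref{sec:main} we therefore take $a=U=1$, and we set
\[
\vartheta\coloneqq r/q\in(0,1),\qquad\eta'\coloneqq(1-\zeta)\eta,\qquad\text{so that}\quad\ell_c=2\eta'q^2.
\]

\subsection{The flux form}
By \eqref{eq:scheme}, the \emph{removal flux} is linear in the trajectory:
\begin{equation}\label{eq:flux}
\varphi\coloneqq quv^+=rv^-+\mu L_hv^+-D_\tau v.
\end{equation}
Use the last expression to define $\varphi$ for any trajectory, and let $\mathcal P\coloneqq\{v:v^0=\one,\ 0\le\varphi\le qv^+\}$. The cost splits as $j=F_e+G$, where
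\begin{equation}\label{eq:split}
F_e\coloneqq\frac\gamma2\|v^--v^d_*-e\|^2-\eta\ip\varphi\one,\qquad
G\coloneqq\frac\lambda2\|u\|^2+\eta'\tau\ip{qu}{D_\tau v}.
\end{equation}

\begin{proposition}[Convex form and first-order accuracy]\label{prop:flux}
The map $u\mapsto v$ is a diffeomorphism from the control box onto the polytope $\mathcal P$, and $e^{-qT}\le v\le e^{rT}$. For every instance, a minimizer of $F_e$ can be computed exactly in polynomial time. This solves the problem when $\zeta=1$ and $\lambda=0$. In general, that minimizer and every stationary control of $j$ have cost at most $\min j+C(\tau+\lambda)$.
\end{proposition}

\begin{lemma}[The constant target]\label{lem:base}
There are $\tau_0>0$ and a rational $T_0\in(0,T)$ with the following property. For $\tau\le\tau_0$, the function $F_0$ has a unique minimizer $(\bar u,\bar v)$. It is constant in space. For some $s\in[T_0,T]$, the value $\bar u^n$ is the mean over $[t_n,t_{n+1}]$ of $\vartheta\one_{\{t<s\}}+\one_{\{t>s\}}$. Moreover,
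\[
\bar v\le1,\qquad|D_\tau\bar v|\le q,\qquad\bar v^n=1\ \text{ for }t_n\le s.
\]
Every control satisfies
\begin{equation}\label{eq:excess}
F_0(v)-F_0(\bar v)=\frac\gamma2\|v^--\bar v^-\|^2+q\ip{P^+v^+}{\one-u},
\end{equation}
where the numbers $P^{n+1}$ vanish for $t_n\le s$ and obey
\begin{equation}\label{eq:Plower}
(1+\tau r)P^{n+1}\ge\tau\gamma\sum_{k\le n}(1-\bar v^k)\ge0.
\end{equation}
\end{lemma}
Both proofs are in Appendix~\ref{app:flux}.

\section{How the quadrature changes the complexity}\label{sec:main}
\subsection{Below the threshold}
\begin{theorem}[Hardness beyond first order]\label{th:hard}
Assume \eqref{eq:H} and $\zeta<1$. Fix a rational $\ell$ with $0\le\ell<\ell_c$, and fix $\delta,\varepsilon>0$. Given an instance and a rational number $J$, it is NP-hard to distinguish
\[
\min j<J-\tau^{1+\varepsilon}\qquad\text{from}\qquad\min j>J+\tau^{1+\varepsilon}.
\]
This remains true for instances whose target entries have $O(\log N)$ bits and which satisfy
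\[
\lambda=\ell\tau,\qquad\|v^d-v^d_*\|_\infty\le\delta,\qquad h,\tau\le\delta,\qquad\tau^\varepsilon\le\mu\tau/h^2\le\delta.
\]
\end{theorem}
Sections~\ref{sec:lattice} and~\ref{sec:gadget} describe the reduction, and Appendix~\ref{app:reduction} completes it.

The cost of a rational control can be evaluated exactly in polynomial time, because \eqref{eq:scheme} is one linear system for $v$. Together with Proposition~\ref{prop:flux}, this gives the next statement.

\begin{corollary}[The best order attainable in polynomial time]
Assume \eqref{eq:H} and $\zeta<1$, and let $\lambda=\ell\tau$ with rational $0\le\ell<\ell_c$. A control with cost at most $\min j+C\tau$ can be found in polynomial time. If for some $\varepsilon>0$ a polynomial-time algorithm always finds a control with cost at most $\min j+\tau^{1+\varepsilon}$, then $\mathrm P=\mathrm{NP}$.
\end{corollary}

At $\lambda=0$, the flux rule is thus the only tractable member of the family \eqref{eq:cost}, unless $\mathrm P=\mathrm{NP}$. The two-species problem $P_0$ contains \eqref{eq:scheme}--\eqref{eq:cost} as a special case and inherits the hardness.

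\subsection{Above the threshold}
\begin{theorem}[A single stationary control]\label{th:easy}
Assume \eqref{eq:H}, let $\zeta\in[0,1]$ and fix $\ell>\ell_c$. There is $\delta>0$ such that every instance with
\[
\ell\tau\le\lambda\le\delta,\qquad\|v^d-v^d_*\|_\infty\le\delta
\]
has exactly one stationary control, which is its global minimizer. For these instances, an admissible control with cost at most $\min j+2^{-k}$ can be computed in time polynomial in $k$ and the input length. No relation between $h$ and $\tau$ is required.
\end{theorem}
Appendix~\ref{app:easy} gives the proof. The theorem covers $\lambda=\ell\tau$ as well as every small fixed $\lambda>0$, once $\tau$ is small enough. It shows that the constant $\ell_c$ in Theorem~\ref{th:hard} cannot be increased unless $\mathrm P=\mathrm{NP}$.

\section{The quadrature defect as a lattice energy}\label{sec:lattice}
\subsection{The contribution of diffusion}
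We pass to lattice units:
\[
\rho\coloneqq\mu\tau/h^2,\qquad A\coloneqq-h^2L_h,\qquad(y,z)\coloneqq h^{-1}\ip yz_h,\qquad|y|^2\coloneqq(y,y).
\]
Then $\tau\mu L_h=-\rho A$ and $|\nabla y|^2\coloneqq(Ay,y)=\sum_j(y_{j+1}-y_j)^2$. The \emph{response} to a sequence $\xi=(\xi^n)_{n\ge0}$ in $\R^{M+1}$ is the solution of
\begin{equation}\label{eq:response}
(I+\rho A)y^{n+1}=y^n+\xi^n,\qquad y^0=0.
\end{equation}
Finite arrays are extended by zero. For finitely supported $\xi$, define
\[
Q(\xi)\coloneqq\rho\sum_{n\ge0}(\xi^n,Ay^{n+1}).
\]

\begin{lemma}[Two local expressions]\label{lem:Q}
Let $Y^n\coloneqq\sum_{k<n}\xi^k$. Then
\begin{align}
Q(\xi)&=\sum_{n\ge0}\Bigl[\rho^2|Ay^{n+1}|^2+\frac\rho2|\nabla(y^{n+1}-y^n)|^2\Bigr],\label{eq:Qsos}\\
Q(\xi)&\le\sum_{n\ge0}\Bigl[\rho^2|AY^{n+1}|^2+\frac\rho2|\nabla\xi^n|^2\Bigr].\label{eq:Qupper}
\end{align}
Also $0\le Q(\xi)\le\sum_n|\xi^n|^2$, and $\sum_{n\le k}|y^n|^2\le\sum_{n\le k}|Y^n|^2$ for every $k$. Adding a spatially constant array to $\xi$ does not change $Q(\xi)$.
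\end{lemma}
The form $Q$ couples all grid points. The lemma lets us bound it on disjoint regions separately, from below by \eqref{eq:Qsos} and from above by \eqref{eq:Qupper}.

\subsection{The target as an external field}\label{sec:field}
Let $\lambda=\ell\tau$ with rational $0\le\ell<\ell_c$, and put
\[
\kappa\coloneqq1-\ell/\ell_c>0,\qquad\sigma\coloneqq\eta'q^2\tau^2h.
\]
Choose a positive integer $\Pi\le\tau^{-1/3}$ for which $\vartheta\Pi$ is an integer. The \emph{background} $b$ is the spatially constant, $\Pi$-periodic control that equals $0$ on the first $(1-\vartheta)\Pi$ steps of each period and $1$ on the others. Set $N_0\coloneqq\Pi\lfloor T_0/(\tau\Pi)\rfloor$. For a control $u$ with response $y$, its \emph{lattice energy} is
\begin{equation}\label{eq:E}
\mathcal E(u)\coloneqq\sum_{n<N_0}\Bigl[\kappa(u^n,\one-u^n)+\rho^2|Ay^{n+1}|^2+\frac\rho2|\nabla(y^{n+1}-y^n)|^2\Bigr].
\end{equation}
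A \emph{field} is an affine function $\Lambda(u)=\Lambda(0)+\sum_{n<N_0}(f^n,u^n)$ with rational coefficients and $\|f\|_\infty\le1$. With $f^n=0$ outside $0\le n<N_0$, we associate to it the target perturbation
\begin{equation}\label{eq:target}
e^n\coloneqq-\frac{\eta'q}\gamma\bigl[(1+\tau r)f^n-(I+\rho A)f^{n-1}\bigr].
\end{equation}

\begin{proposition}[Reduction to the lattice]\label{prop:transfer}
Let $\tau$ be small and use the target \eqref{eq:target}. There is a rational number $j_*$, computable in polynomial time, with the following properties.
\begin{enumerate}
\item Every control satisfies $j(u)\ge j_*+\sigma[\mathcal E(u)+\Lambda(u)]-C\tau^{4/3}$.
\item Suppose that $\xi$ vanishes for $n\ge N_0$, that $b+\xi$ has entries in $\{0,1\}$, and that $\xi$ sums to zero over each period at each node. Then
\[
\min j\le j_*+\sigma[Q(\xi)+\Lambda(b+\xi)]+C\tau^{4/3}.
\]
\end{enumerate}
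The constant $C$ and the bound on $\tau$ do not depend on $h$, $\Pi$ or $\Lambda$.
\end{proposition}
Lemma~\ref{lem:Q} and Proposition~\ref{prop:transfer} are proved in Appendix~\ref{app:lattice}.

\section{Encoding a formula in the target}\label{sec:gadget}
\subsection{One interval for each occurrence}
A \emph{formula} is a list of clauses, each consisting of three Boolean variables without negations. A \emph{solution} makes exactly one variable true in each clause. Deciding whether a solution exists is NP-complete \cite{Schaefer}, \cite[problem LO4]{GareyJohnson}.

Number the occurrences of variables by $i=1,\dots,m$, so that there are $m/3$ clauses. To each occurrence we assign an interval $I_i=\{\alpha_i,\dots,\beta_i\}$ of the columns $1,\dots,4m$.
\begin{itemize}
\item Clause number $c$ owns the columns $2c+1$ and $2c+2$. Its three occurrences all have $\alpha_i=2c+2$.
\item The columns that follow are divided into consecutive blocks, one for each variable. A variable with $p\ge1$ occurrences owns $p+1$ columns. The first $p$ of them are the right ends $\beta_i$ of its occurrences.
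\end{itemize}
All owned columns lie between $3$ and $4m-2$. Define a vector $g$ with the values $-1,1$ on the two columns of each clause, the values $\frac12,-\frac12$ on the first and last columns of each variable, and zero elsewhere.

For $X\in\{0,1\}^m$, let $S_X\coloneqq\sum_iX_i\one_{I_i}$. The vector $A\one_{I_i}$ equals $1$ at $\alpha_i$ and $\beta_i$, equals $-1$ at $\alpha_i-1$ and $\beta_i+1$, and vanishes elsewhere. Using $X_i^2=X_i$ at the ends of the blocks, we get
\begin{equation}\label{eq:formula}
|AS_X|^2-2(Ag,S_X)=-\frac{2m}3+2\sum_c\Bigl(\sum_{i\in c}X_i-1\Bigr)^2+\sum_{i\sim i'}(X_i-X_{i'})^2.
\end{equation}
The last sum runs over consecutive occurrences of the same variable. Thus \eqref{eq:formula} equals $-2m/3$ when $X$ comes from a solution and is at least $1-2m/3$ otherwise. The entries of $AS_X$ are at most $3$ in absolute value, so $|AS_X|^2\le36m$.

\subsection{Tiles and their field}
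Let $W\coloneqq m^3$, and let $\Pi$ be the least multiple of the denominator of $\vartheta$ with $\Pi\ge m^7$. Assume
\begin{equation}\label{eq:rho}
\tfrac12m^{-14}\le\rho\le m^{-14}.
\end{equation}
A \emph{tile} consists of $4m$ consecutive interior nodes, its columns, and the $\Pi$ steps of one period, its rows. We place
\[
K\coloneqq\Bigl\lfloor\frac{M-1}{4m}\Bigr\rfloor\frac{N_0}\Pi
\]
disjoint tiles in the steps $n<N_0$.

In each tile, the rows with $b=0$ are divided, in this order, into $(1-\vartheta)\Pi-m-W$ \emph{quiet} rows, $m$ \emph{opening} rows and $W$ \emph{holding} rows. The first $m$ rows with $b=1$ are the \emph{closing} rows. This is possible for large $m$. Opening and closing rows are called \emph{active}. In the $i$th opening row and the $i$th closing row, the sites with columns in $I_i$ are \emph{free}, and those with columns $\alpha_i,\beta_i$ are \emph{ends}. No other site is free.

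For a control $u$, let $x\coloneqq u$ where $b=0$ and $x\coloneqq1-u$ where $b=1$. Let $S$ be the sum of $u^n$ over the opening rows of the tile. The field of the tile is
\begin{equation}\label{eq:tilefield}
4\rho\sum_{\text{sites not free}}x_j^n-\frac\rho2\sum_{\text{ends}}x_j^n-2\rho^2W(Ag,S).
\end{equation}
Let $\Lambda$ be the sum of these fields over all tiles. Since $\|Ag\|_\infty\le4$, its coefficients satisfy $\|f\|_\infty\le5\rho$ for large $m$.

The intended control fishes on $I_i$ in the $i$th opening row exactly when $X_i=1$. This leaves a deficit of shape $S_X$ in the stock. Diffusion charges for the curvature of that deficit during the holding rows, and the closing rows restore the stock.

\begin{proposition}[The energy gap]\label{prop:gap}
Assume \eqref{eq:rho}, and let $m$ exceed a constant depending only on $\vartheta$ and $\kappa$.
\begin{enumerate}
\item If the formula has no solution, every control satisfies
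\[
\mathcal E(u)+\Lambda(u)\ge K\rho^2W\Bigl(\frac34-\frac{2m}3\Bigr).
\]
\item If it has a solution, some $\xi$ as in Proposition~\ref{prop:transfer}(2) satisfies
\[
Q(\xi)+\Lambda(b+\xi)\le K\rho^2W\Bigl(\frac14-\frac{2m}3\Bigr).
\]
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:reduction}. After multiplication by $\sigma$, the gap is $\tau$ divided by a fixed power of $m$. A grid of polynomial size makes it larger than $\tau^{1+\varepsilon}$.

\subsection{Relation to earlier work}
The scheme, the two quadrature rules and the $O(\tau)$ comparison between them come from \cite{Autran}. Uniqueness is proved there for a large effort penalty, with both species and general data. Theorem~\ref{th:easy} treats small penalties for a narrower class of data.

Harzer, De Schutter and Diehl \cite{Harzer} and Nie and Kerrigan \cite{NieKerrigan} use regularization to suppress spurious solutions and fluctuations on singular arcs. Felgenhauer \cite{Felgenhauer} proves convergence of a discretization for semilinear bang--singular--bang problems. Day et al.\ \cite{Day} give numerical evidence for a glassy landscape in bang--bang quantum control.

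Many control problems are known to be NP-hard \cite{BlondelTsitsiklis}, as are nonconvex quadratic programming \cite{Sahni} and the ground-state problem for planar spin systems in a field \cite{Barahona}. The equality constraints in \eqref{eq:formula} play the role of the homologous arcs in Sahni's integer flow problem \cite{Sahni}. Repeating an instance to enlarge an additive gap is a standard device \cite[Chapter~6]{GareyJohnson}. We know of no earlier result in which the quadrature error of a consistent scheme is itself the source of NP-hardness.

\section{Conclusion}
In the predator-free model, under \eqref{eq:H} and without an effort penalty, the flux rule yields a convex quadratic program. Any weight on the old state makes it NP-hard to improve on the first-order accuracy that this program already provides. For targets near $v^d_*$ and small time steps, a penalty $\ell\tau$ restores polynomial-time solvability when $\ell>2(1-\zeta)\eta q^2a$, and the problem stays NP-hard for every smaller rational $\ell\ge0$.

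These are worst-case statements. They do not show that the particular instances computed in \cite{Autran} are hard. Our reduction lets $\mu\tau/h^2$ tend to zero, although more slowly than any prescribed power of $\tau$. We leave open the case of a fixed ratio $\mu\tau/h^2$, the critical value $\ell=\ell_c$, and the complexity of reaching accuracy $c\tau$ for an arbitrarily small constant $c$.

\appendix
\section{Proofs for the flux form}\label{app:flux}
\subsection{Linear estimates}
Let $z^0=0$. Since $-2\tau\ip{D_\tau z^n}{L_hz^{n+1}}_h\ge|z^{n+1}|_{1,h}^2-|z^n|_{1,h}^2$, expanding the square gives, for $k\le N$,
\begin{equation}\label{eq:maxreg}
\tau\sum_{n<k}\bigl(\|D_\tau z^n\|_h^2+\|\mu L_hz^{n+1}\|_h^2\bigr)+\mu|z^k|_{1,h}^2\le\|D_\tau z-\mu L_hz^+\|^2.
\end{equation}
The change of flux associated with $z$ is
\begin{equation}\label{eq:psi}
\psi\coloneqq rz^-+\mu L_hz^+-D_\tau z.
\end{equation}
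The matrix $(I-\tau\mu L_h)^{-1}$ is a contraction, so $\|z^{n+1}\|_h\le(1+\tau r)\|z^n\|_h+\tau\|\psi^n\|_h$. Gronwall's inequality and \eqref{eq:maxreg} yield
\begin{equation}\label{eq:reg}
\|D_\tau z\|+\|L_hz^+\|+\max_n\bigl(\|z^n\|_h+|z^n|_{1,h}\bigr)\le C\|\psi\|.
\end{equation}
We also have $\|z^-\|\le\|z^+\|$ and $\|z^k\|_h^2=\tau\sum_{n<k}\ip{D_\tau z^n}{z^n+z^{n+1}}_h$. In one dimension, $\|y\|_\infty^2\le\|y\|_h^2+2\|y\|_h|y|_{1,h}$. Hence
\begin{equation}\label{eq:interp}
\|z^+\|\le\|z^-\|+C\tau\|\psi\|,\qquad
\max_n\|z^n\|_h^2\le C\|\psi\|\|z^+\|,\qquad
\|z\|_\infty\le C\|\psi\|^{3/4}\|z^+\|^{1/4}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:flux}}
The matrices in \eqref{eq:scheme} are strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Their inverses are nonnegative, so each control gives a point of $\mathcal P$. Conversely, every $v\in\mathcal P$ satisfies
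\[
(I-\tau\mu L_h)v^{n+1}\le(1+\tau r)v^n\le\bigl((1+\tau q)I-\tau\mu L_h\bigr)v^{n+1}.
\]
By induction, $(1+\tau q)^{-n}\le v^n\le(1+\tau r)^n$. This proves the bounds, and $u=\varphi/(qv^+)$ is a smooth inverse. In particular, stationarity on the box is equivalent to stationarity on $\mathcal P$.

The function $F_e$ is a convex quadratic with rational coefficients, and $\mathcal P$ is a rational polytope. Such programs can be solved exactly in polynomial time \cite{KTK}. Let $v_e$ be a minimizer.

Applying \eqref{eq:reg} to $v-\one$ gives $\|D_\tau v\|\le C$, so $|G|\le C(\tau+\lambda)$ on $\mathcal P$. Along a direction $z$ with $z^0=0$, the first two derivatives of $u=\varphi/(qv^+)$ are
\begin{equation}\label{eq:uprime}
qu'=\frac{\psi-quz^+}{v^+},\qquad u''=-\frac{2z^+u'}{v^+}.
\end{equation}
Thus $\|u'\|\le C\|\psi\|$, and
\begin{equation}\label{eq:Gprime}
|G'(v)[z]|=\bigl|\lambda\ip u{u'}+\eta'\tau\ip{qu'}{D_\tau v}+\eta'\tau\ip{qu}{D_\tau z}\bigr|\le C(\tau+\lambda)\|\psi\|.
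\end{equation}
If $v$ is stationary for $j$, take $z=v-v_e$, for which $\psi$ is bounded. Convexity and stationarity give
\[
F_e(v)-F_e(v_e)\le F_e'(v)[z]\le-G'(v)[z]\le C(\tau+\lambda).
\]
The bound on $G$ now gives both cost estimates.\qed

\subsection{Proof of Lemma~\ref{lem:base}}
For any $s\in[0,T]$, define $\bar u$ as in the statement and let $\bar v$ be its state. Since $q\bar u\ge r$, we have $\bar v\le1$, with $\bar v^n=1$ for $t_n\le s$. Equation \eqref{eq:flux} gives $|D_\tau\bar v|\le q$. Set $P^1=0$ and
\[
(1+\tau r)P^{k+1}=(1+\tau q\bar u^{k-1})P^k+\tau\gamma(1-\bar v^k),\qquad1\le k<N.
\]
Then $P^{n+1}=0$ for $t_n\le s$, and \eqref{eq:Plower} follows from $q\bar u\ge r$.

The function $\Theta(s)\coloneqq(1+\tau q\bar u^{N-1})P^N$ is continuous and vanishes at $s=T$. By \eqref{eq:H}, we can fix a rational $T_0>0$ with $T-T_0>\eta/\gamma+1/(q-r)$. Then \eqref{eq:Plower} gives
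\[
\liminf_{\tau\to0}\Theta(T_0)\ge\gamma\int_0^{T-T_0}\bigl(1-e^{-(q-r)t}\bigr)\,\mathrm dt>\eta.
\]
For small $\tau$, choose $s\in[T_0,T]$ with $\Theta(s)=\eta$.

Let $z=v-\bar v$ and $Z_n=\ip{z^n}\one_h$. From \eqref{eq:flux} and $\gamma(1-v_*^d)=r\eta$,
\[
F_0(v)-F_0(\bar v)=\frac\gamma2\|z^-\|^2+\tau\gamma\sum_{n<N}(\bar v^n-1)Z_n+\eta Z_N.
\]
Subtracting the two state equations gives
\[
\tau q\ip{v^{n+1}}{\bar u^n\one-u^n}_h=(1+\tau q\bar u^n)Z_{n+1}-(1+\tau r)Z_n.
\]
Multiply by $P^{n+1}$ and sum over $n$. By the recursion, the right side becomes $\tau\gamma\sum_{n<N}(\bar v^n-1)Z_n+\eta Z_N$. Since $\bar u^n=1$ whenever $P^{n+1}\ne0$, this proves \eqref{eq:excess}.

Both terms in \eqref{eq:excess} are nonnegative. If they vanish, then $v^n=\bar v^n$ for $n<N$, and $u^{N-1}=\one$ because $P^N>0$. The minimizer is therefore unique.\qed

\section{Proofs for the lattice energy}\label{app:lattice}
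\subsection{Proof of Lemma~\ref{lem:Q}}
By \eqref{eq:response}, $\xi^n=(y^{n+1}-y^n)+\rho Ay^{n+1}$. Moreover,
\begin{equation}\label{eq:polar}
2(y^{n+1}-y^n,Ay^{n+1})=|\nabla y^{n+1}|^2-|\nabla y^n|^2+|\nabla(y^{n+1}-y^n)|^2.
\end{equation}
After the support of $\xi$, every nonconstant eigenmode of $A$ decays, so $|\nabla y^n|\to0$. Summation gives \eqref{eq:Qsos}. A spatially constant source has a spatially constant response, which does not affect \eqref{eq:Qsos}.

Define $(\mathcal R\xi)^n\coloneqq y^{n+1}-y^n$ for an arbitrary sequence $\xi$. The partial sums of \eqref{eq:polar} are nonnegative, so
\begin{equation}\label{eq:contraction}
\sum_{n<k}\bigl(|(\mathcal R\xi)^n|^2+|\rho Ay^{n+1}|^2\bigr)\le\sum_{n<k}|\xi^n|^2.
\end{equation}
Cauchy--Schwarz now gives $Q(\xi)\le\sum_n|\xi^n|^2$.

The operator $\mathcal R$ is a causal convolution in $n$ whose coefficients are functions of $A$. It commutes with $A$, with $A^{1/2}$ and with taking partial sums. In particular, $(y^{n+1})_n=\mathcal R\bigl((Y^{n+1})_n\bigr)$. Apply \eqref{eq:contraction} to the sequences $(Y^{n+1})_n$, $(AY^{n+1})_n$ and $(A^{1/2}\xi^n)_n$. The first gives the bound on $\sum|y^n|^2$, and the other two give \eqref{eq:Qupper}.\qed

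\subsection{A weighted identity}
Put $\omega^n\coloneqq(\bar v^{n+1})^{1/2}$. For every $z$ with $z^0=0$, and $\psi$ as in \eqref{eq:psi}, we claim that
\begin{equation}\label{eq:weighted}
\ip{\psi/\bar v^+}{\mu L_hz^+}=\tau h\,Q(\psi/\omega)+O\bigl(\|\psi\|\|z^+\|\bigr).
\end{equation}
Let $\xi=\psi/\omega$, let $y$ be its response, and set $\hat z^n=z^n/(\bar v^n)^{1/2}$. The sequence $\bar v$ is constant in space, bounded below and Lipschitz in time. Hence, entrywise,
\[
D_\tau\hat z-\mu L_h\hat z^+=-\xi+O(|z^-|),\qquad D_\tau(\tau y)-\mu L_h(\tau y^+)=\xi.
\]
Estimate \eqref{eq:maxreg} for $\hat z+\tau y$ gives $\|\mu L_h\hat z^+-\rho Ay^+\|\le C\|z^-\|$. The left side of \eqref{eq:weighted} is $\ip\xi{\mu L_h\hat z^+}$, while $\ip\xi{\rho Ay^+}=\tau hQ(\xi)$. This proves the claim.

\subsection{Proof of Proposition~\ref{prop:transfer}}
\emph{Expansion of the cost.} Take any control, and set $z=v-\bar v$ and $\Delta\coloneqq(\|z^-\|+\tau)^{1/2}$. The associated change of flux is
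\begin{equation}\label{eq:psiu}
\psi=q(u-\bar u)\bar v^++quz^+.
\end{equation}
Both $\psi$ and $z$ are bounded, so \eqref{eq:interp} gives $\tau+\|z^+\|+\max_n\|z^n\|_h\le C\Delta$.

By \eqref{eq:flux} and $L_h\bar v=0$,
\[
\frac G\tau=\frac\ell2\|u\|^2+\eta'\ip{qu}{rv^--quv^++\mu L_hz^+}.
\]
Replacing $v^-$ and $v^+$ by $\bar v^+$ changes this by $O(\Delta)$. To treat the diffusion term, insert \eqref{eq:psiu} into \eqref{eq:weighted}. We use that $\bar u$ is constant in space, that $\|L_hz^+\|\le C$, and that $0\le\tau hQ(\xi)\le\|\xi\|^2$. The result is
\[
\ip{qu}{\mu L_hz^+}=q^2\tau h\,Q(\omega u)+O(\Delta).
\]
Write $u^2=u-u(1-u)$, and define
\[
k^n\coloneqq\bar v^{n+1}-\ell/\ell_c,\qquad\chi^n\coloneqq\ell/2+\eta'q(r-q)\bar v^{n+1}.
\]
Since $\ell_c=2\eta'q^2$, we obtain
\[
\frac G\tau=\ip\chi u+\eta'q^2\bigl[\ip{ku}{\one-u}+\tau h\,Q(\omega u)\bigr]+O(\Delta).
\]
The sequence $\chi/\bar v^+$ is constant in space and Lipschitz in time. Equations \eqref{eq:psiu} and \eqref{eq:psi}, followed by summation by parts in time, give
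\[
q\ip\chi{u-\bar u}=\ip{\chi/\bar v^+}{rz^--D_\tau z}+O(\Delta)=O(\Delta).
\]

Next, $F_e=F_0-\gamma\ip e{v^-}+c_e$ with $c_e=\gamma\ip e{v_*^d\one}+\frac\gamma2\|e\|^2$. We have $\tau\varphi^n=(1+\tau r)v^n-(I+\rho A)v^{n+1}$ and $f^{N-1}=0$. Shifting the time index in \eqref{eq:target} therefore gives
\[
-\gamma\ip e{v^-}=\eta'q\tau\ip f\varphi=\sigma\bigl(\Lambda(u)-\Lambda(0)\bigr)+O(\tau\Delta).
\]
The second equality uses $\bar v^{n+1}=1$ for $n<N_0$. Define
\[
j_*\coloneqq F_0(\bar v)+c_e+\tau\ip\chi{\bar u}-\sigma\Lambda(0).
\]
By Proposition~\ref{prop:flux} and the uniqueness in Lemma~\ref{lem:base}, this number is rational and computable in polynomial time. Combining the identities above with \eqref{eq:excess},
\begin{equation}\label{eq:master}
\begin{aligned}
j(u)={}&j_*+\frac\gamma2\|z^-\|^2+q\ip{P^+v^+}{\one-u}\\
&+\sigma\Bigl[\sum_{n<N}k^n(u^n,\one-u^n)+Q(\omega u)+\Lambda(u)\Bigr]+O(\tau\Delta).
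\end{aligned}
\end{equation}

\emph{Lower bound.} Young's inequality gives $C\tau\Delta\le\frac\gamma2\|z^-\|^2+C'\tau^{4/3}$.

Suppose that $k^n<0$, which means $1-\bar v^{n+1}>\kappa$. Since $\bar v^0=1$ and $|D_\tau\bar v|\le q$, we have $1-\bar v\ge\kappa/2$ during a time $\kappa/(2q)$ before $t_{n+1}$. By \eqref{eq:Plower}, $P^{n+1}\ge c$ for small $\tau$. As $k^n\ge-1$ and $v\ge e^{-qT}$, it follows that
\[
qP^{n+1}v^{n+1}+\eta'q^2\tau k^nu^n\ge0
\]
for small $\tau$. The term containing $P$ in \eqref{eq:master} thus absorbs every term with $k^n<0$.

For $n<N_0$ we have $k^n=\kappa$ and $\omega^n=1$. The responses to $\omega u$ and $u$ then agree up to time $N_0$. Discarding the later terms of \eqref{eq:Qsos} and the other nonnegative terms proves (1).

\emph{Upper bound.} Let $N_1\coloneqq\Pi\lfloor s/(\tau\Pi)\rfloor\ge N_0$. Take $u^n=b^n+\xi^n$ for $n<N_1$ and $u^n=\bar u^n\one$ afterwards. For $n<N_1$ we have $\bar u^n=\vartheta$. The partial sums of $u-\bar u$ therefore vanish at multiples of $\Pi$, and their entries are bounded by $\Pi$. By Lemma~\ref{lem:Q}, the response $y$ to $u-\bar u$ satisfies $\|y^+\|\le\sqrt T\,\Pi$.

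Since $\bar v^+=1$ wherever $u\ne\bar u$, equations \eqref{eq:psi} and \eqref{eq:psiu} show that $\tilde z\coloneqq z+q\tau y$ solves
\[
D_\tau\tilde z-\mu L_h\tilde z^++qu\tilde z^+=r\tilde z^-+q\tau(quy^+-ry^-),\qquad\tilde z^0=0.
\]
The implicit matrix has a contractive inverse. Gronwall's inequality gives $\|\tilde z^+\|\le C\tau\Pi$, and hence $\|z^-\|\le C\tau\Pi$.

We now evaluate \eqref{eq:master}. The term containing $P$ vanishes. At most $\Pi$ steps have $u^n$ outside $\{0,1\}^{M+1}$, and they contribute $O(\tau^2\Pi)$. The array $\omega u-\xi$ is constant in space, so $Q(\omega u)=Q(\xi)$. The total error is $O(\tau^2\Pi^2+\tau^{3/2}\Pi^{1/2})$, which is $O(\tau^{4/3})$ because $\Pi\le\tau^{-1/3}$.\qed

\section{Proofs for the reduction}\label{app:reduction}
\subsection{Proof of Proposition~\ref{prop:gap}}
\emph{A formula with a solution.} Let $X$ come from a solution. In every tile, set $\xi=X_i\one_{I_i}$ on the $i$th opening row, $\xi=-X_i\one_{I_i}$ on the $i$th closing row, and $\xi=0$ elsewhere. This array meets the conditions of Proposition~\ref{prop:transfer}(2).

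Different tiles contribute separately to \eqref{eq:Qupper}. On an active row, $\frac\rho2|\nabla\xi^n|^2=\rho X_i$ cancels the field at the two ends. The partial sum $Y^{n+1}$ equals $S_X$ on the holding rows. On an active row it equals $S_{X'}$ for some $X'\in\{0,1\}^m$, and on all other rows it is zero. By \eqref{eq:formula}, each tile contributes at most
\[
\rho^2W\bigl(|AS_X|^2-2(Ag,S_X)\bigr)+2m\cdot36m\rho^2=\rho^2W\Bigl(-\frac{2m}3+\frac{72}m\Bigr).
\]
This proves (2).

\emph{A formula without a solution.} The energy \eqref{eq:E} is a sum of nonnegative terms attached to sites and to spatial edges. Fix a tile. Let $H$ be its field \eqref{eq:tilefield} plus the terms attached to its sites and to the edges between them. It suffices to prove
\begin{equation}\label{eq:goal}
H\ge\rho^2W\Bigl(\frac34-\frac{2m}3\Bigr).
\end{equation}
The right side is negative, so we may assume $H\le0$. In the rest of the proof, norms are restricted to the columns of the tile, and $\|\cdot\|_1$ is the sum of absolute values.

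Put $p^n\coloneqq\rho Ay^{n+1}$, so that $y^{n+1}-y^n=u^n-p^n$. Since $|\nabla p^n|\le2|p^n|$ and $|\nabla u^n|^2\le4m$,
\[
\frac\rho2|\nabla(u^n-p^n)|^2+\frac12|p^n|^2\ge\frac\rho2|\nabla u^n|^2-2\rho^2|\nabla u^n|^2\ge\frac\rho2|\nabla x^n|^2-8m\rho^2.
\]
Use this on the $2m$ active rows, and discard the edge terms on the other rows. We get
\begin{equation}\label{eq:Hlower}
H\ge\sum_{n\text{ active}}\Bigl(R_n+\frac12|p^n|^2\Bigr)+\sum_{n\text{ not active}}\bigl(4\rho\|x^n\|_1+|p^n|^2\bigr)-2\rho^2W(Ag,S)-16m^2\rho^2.
\end{equation}
Here, for an active row with interval $I_i$,
\[
R_n\coloneqq\kappa\sum_jx_j^n(1-x_j^n)+4\rho\sum_{j\notin I_i}x_j^n+\frac\rho2\bigl(|\nabla x^n|^2-x_{\alpha_i}^n-x_{\beta_i}^n\bigr).
\]

Let $\hat x^n$ be obtained by rounding $x^n$ to a nearest integer on $I_i$ and setting it to zero elsewhere. For $\rho\le\kappa/8$, the first two terms of $R_n$ add up to at least $4\rho\|x^n-\hat x^n\|_1$. The last term is $3\rho$-Lipschitz for $\|\cdot\|_1$ on the unit cube. At $\hat x^n$ it equals $\rho/2$ times the number of jumps of $\hat x^n$ inside $I_i$. Thus
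\begin{equation}\label{eq:row}
R_n\ge\rho\|x^n-\hat x^n\|_1+\frac\rho2\,\#\{j:\alpha_i\le j<\beta_i,\ \hat x_j^n\ne\hat x_{j+1}^n\}\ge0.
\end{equation}

We have $\|g\|_1\le2m$ and $0\le S\le m$, so $|(Ag,S)|\le4m^2$. Since $H\le0$, the two sums in \eqref{eq:Hlower} add up to at most $24m^5\rho^2$. For large $m$ this is less than $\rho/2$. We draw three consequences.
\begin{itemize}
\item By \eqref{eq:row}, the rounded vector on the $i$th opening row is $X_i\one_{I_i}$ for some $X_i\in\{0,1\}$, and
\[
\|S-S_X\|_1+\sum_{n\text{ not active}}\|x^n\|_1\le24m^5\rho.
\]
\item Every row of the tile has $|p^n|\le7m^{5/2}\rho$.
\item There are at least $cm^7$ quiet rows, so one of them, say $n'$, has $|Ay^{n'+1}|\le C/m$.
\end{itemize}
Let $n$ be a holding row. The background vanishes from $n'$ to $n$. In every column of the tile, therefore,
\[
y^{n+1}-y^{n'+1}=\sum_{n'<k\le n}(u^k-p^k)=S_X+O\bigl(m^5\rho+\Pi m^{5/2}\rho\bigr)=S_X+O(m^{-4}).
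\]
Apply $A$ at the columns $2,\dots,4m-1$, which contain the support of $AS_X$. This gives $|Ay^{n+1}|\ge|AS_X|-C/m$. Since $|AS_X|\le6\sqrt m$,
\[
|p^n|^2\ge\rho^2\bigl(|AS_X|^2-Cm^{-1/2}\bigr).
\]
Keep only these $W$ terms in the sums of \eqref{eq:Hlower}, and use $|(Ag,S-S_X)|\le96m^5\rho$. Then
\[
H\ge\rho^2W\bigl(|AS_X|^2-2(Ag,S_X)-Cm^{-1/2}\bigr).
\]
The formula has no solution, so \eqref{eq:formula} is at least $1-2m/3$. This proves \eqref{eq:goal} for large $m$.\qed

\subsection{Proof of Theorem~\ref{th:hard}}
Decreasing $\varepsilon$ strengthens the statement, so assume $\varepsilon\le1/3$. Fix an integer $\nu\ge17/\varepsilon$. Given a formula, repeat its clauses until $m$ exceeds all constants required below. Set
\[
M\coloneqq m^\nu,\qquad N\coloneqq\lceil\mu TM^2m^{14}\rceil.
\]
Then $\rho=\mu TM^2/N$ satisfies \eqref{eq:rho}, and $\tau^\varepsilon\le Cm^{-34}$. For large $m$, it follows that $\Pi\le\tau^{-1/3}$, that $h,\tau\le\delta$, and that $\tau^\varepsilon\le\rho\le\delta$.

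Take the field of Section~\ref{sec:gadget} and the target \eqref{eq:target}. Since $\|f\|_\infty\le5\rho$, we have $\|e\|_\infty\le Cm^{-14}$, which meets the required bound. Each target entry has $O(\log m)$ bits. Define
\[
J\coloneqq j_*+\sigma K\rho^2W\Bigl(\frac12-\frac{2m}3\Bigr).
\]
The instance and $J$ are computable in time polynomial in $m$.

The number of tiles satisfies $K\ge c/(h\tau m^8)$. Hence
\[
\Gamma\coloneqq\tfrac14\sigma K\rho^2W\ge c\tau m^{-8}m^{-28}m^3=c\tau m^{-33}.
\]
By Propositions~\ref{prop:transfer} and~\ref{prop:gap}, a formula with a solution gives $\min j\le J-\Gamma+C\tau^{4/3}$, and a formula without one gives $\min j\ge J+\Gamma-C\tau^{4/3}$. Finally, $\tau^{4/3}\le\tau^{1+\varepsilon}\le C\tau m^{-34}$, so $\Gamma-C\tau^{4/3}>\tau^{1+\varepsilon}$ for large $m$.\qed

\section{Proof of Theorem~\ref{th:easy}}\label{app:easy}
Note that $\tau\le\lambda/\ell\le\delta/\ell$, so Lemma~\ref{lem:base} applies when $\delta$ is small. For $0<\theta\le1$, let
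\[
\mathcal P_\theta\coloneqq\{v\in\mathcal P:\|v-\bar v\|_\infty\le\theta\}.
\]

\emph{Convexity on $\mathcal P_\theta$.} Take $v\in\mathcal P_\theta$ and a direction $z\ne0$ with $z^0=0$, and define $\psi$ by \eqref{eq:psi}. With $u',u''$ from \eqref{eq:uprime},
\[
G''(v)[z,z]=\lambda\|u'\|^2+2\eta'\tau\ip{qu'}{D_\tau z}+\lambda\ip u{u''}+\eta'\tau\ip{qu''}{D_\tau v}.
\]
Equations \eqref{eq:reg}, \eqref{eq:interp} and \eqref{eq:uprime} give
\[
\|qu'-\psi/\bar v^+\|\le C\bigl(\theta\|\psi\|+\|z^+\|\bigr),\qquad\|u''\|\le C\|\psi\|^{7/4}\|z^+\|^{1/4}.
\]
Substitute $D_\tau z=-\psi+\mu L_hz^++rz^-$ and use \eqref{eq:weighted}. Since $Q\ge0$ and $\bar v\le1$,
\[
\ip{\psi/\bar v^+}{D_\tau z}\ge-\|\psi/\bar v^+\|^2-C\|\psi\|\|z^+\|.
\]
Recall that $2\eta'=\ell_c/q^2$, $\|D_\tau v\|\le C$ and $\|z^+\|\le C\|\psi\|$. We obtain
\[
G''(v)[z,z]\ge\frac{\lambda-\ell_c\tau}{q^2}\|\psi/\bar v^+\|^2-C\lambda\bigl(\theta\|\psi\|^2+\|\psi\|^{7/4}\|z^+\|^{1/4}\bigr).
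\]
Here $\lambda-\ell_c\tau\ge(1-\ell_c/\ell)\lambda$. Fix a small rational $\theta$. Young's inequality and the first estimate in \eqref{eq:interp} give, for small $\tau$,
\[
G''(v)[z,z]\ge c\lambda\|\psi\|^2-C\lambda\|z^-\|^2.
\]
The second derivative of $F_e$ is $\gamma\|z^-\|^2$. If $C\delta\le\gamma$, then $j''(v)[z,z]\ge c\lambda\|\psi\|^2$, which is positive by \eqref{eq:reg}. Thus $j$ is strictly convex on $\mathcal P_\theta$.

\emph{Location of the stationary points.} Let $v\in\mathcal P$ be stationary and set $z=v-\bar v$. By \eqref{eq:excess}, convexity of $F_0$, stationarity and \eqref{eq:Gprime},
\[
\frac\gamma2\|z^-\|^2\le F_0'(v)[z]\le\gamma\ip e{z^-}-G'(v)[z]\le C\delta.
\]
Then \eqref{eq:interp} gives $\|z\|_\infty\le C\delta^{1/8}$, which is at most $\theta$ for small $\delta$. Every stationary point therefore lies in $\mathcal P_\theta$ and is the unique minimizer of $j$ on that set. A global minimizer exists by compactness and is stationary. This proves the first assertion.

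\emph{Computation.} By Proposition~\ref{prop:flux}, the rational polytope $\mathcal P_\theta$ can be written down in polynomial time. It has nonempty interior in the variables $v^1,\dots,v^N$, because $\mathcal P$ is convex, has nonempty interior and contains $\bar v$. A full-dimensional rational polytope contains a ball whose radius has polynomial bit length. On $\mathcal P_\theta$ the function $j$ is convex and bounded, and its value and gradient at a rational point are computable exactly in polynomial time. The ellipsoid method \cite{GLS} then finds a rational $v\in\mathcal P_\theta$ with $j\le\min j+2^{-k}$ in time polynomial in $k$ and the input length. The required control is $u=\varphi/(qv^+)$.\qed

\end{document}
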